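\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Regret Formula for\\ Bayesian Online Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online transfer learning, a batch of source data is used to help predict a stream of target data. For parametric domains that share some of their parameters, Wu, Manton, Aickelin and Zhu gave the expected regret of the Bayesian mixture predictor up to a vanishing error. Their derivation quotes the Clarke--Barron expansion, which contains the analytic difficulty and is stated for a single i.i.d.\ sample. In this paper, we prove the formula directly in about two pages. The key step is an elementary inequality that places the log-likelihood between two quadratics on a ball of fixed radius, for almost all data, with an additive error of small mean. The regret can then be read off from Gaussian integrals, with no events on which the quadratic approximation fails and no appeal to posterior consistency. The proof covers every polynomial relation between the two sample sizes. It also gives the correction that is needed when the two usual forms of the Fisher information differ.

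\medskip
\noindent\textbf{Key Words:} Transfer Learning, Mixture Strategy, Expected Regret, Laplace's Method
\end{abstract}

\tableofcontents

\section{Introduction}
A learner often has data from a \emph{source} domain that is related, but not identical, to the \emph{target} domain where predictions are required. It is natural to ask how much such data are worth. \citet{wu2021} answer this question for online transfer learning (OTL) under the logarithmic loss. In their model, each domain has $d$ parameters, $j$ of which are common to both, and the learner predicts $n$ target samples after seeing $m$ source samples. Their central result, Theorem~10,\footnote{Numbers refer to the arXiv version of \citet{wu2021}.} splits the expected regret into the cost of the common parameters, the cost of the target-specific parameters and the cost of the prior, with an error that tends to zero.

The form of the answer is suggested by Laplace's method. The difficulty is that the regret is an expectation. An approximation that holds with high probability is not enough, because the logarithm of the mixture may be large on the remaining event. In this work, we remove the difficulty by using an approximation that holds almost surely and charging the fluctuations of the data to one additive error term.

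\subsection{Related Work}
\subsubsection*{Bayesian Transfer Learning}
The regret formula appears in \citet{wu2021isit,wu2021}. Their proof writes the regret as a difference of two relative entropies, quotes an expansion for each from \citet{clarke1990} and \citet{clarke1999}, and simplifies a ratio of determinants. We keep the first and last steps, which are short algebra, and prove the middle one. The quoted results concern one i.i.d.\ sample. Here the pooled data come from two distributions, and different parameters may be learned at different rates.

\subsubsection*{Asymptotics of Bayes Mixtures}
The closest work, and the simplest complete argument we know at this level of generality, is the one-sample proof of \citet{clarke1990}. It applies Laplace's method on the event that the posterior is concentrated, the empirical Hessian is close to its mean and the average score is small. It then needs decay rates for the probabilities that these conditions fail, and separate estimates of the expectation when they do. Posterior concentration is obtained from hypothesis tests. The regularity conditions and the trace term used below go back to that paper. \citet{lattimore2014} treat non-i.i.d.\ data with a short argument based on Jensen's inequality. They obtain an upper bound only, which exceeds the exact value by half the dimension, so it does not determine a difference of two relative entropies.

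\subsubsection*{Bracketing and Integrated Likelihoods}
Enclosing a log-likelihood between a shrunk and a stretched quadratic, up to an additive random error, is the bracketing device of \citet{spokoiny2012}. There the error is controlled through exponential moments and empirical process bounds. Our Lemma~\ref{lem:near} has the same shape. Our observation is that a second moment and the inequality $y\le x+y^2/x$ already make the error small \emph{in mean} on a \emph{fixed} ball, which is what the regret requires. Lemma~\ref{lem:far} is classical in substance. It combines the finite covering used in the consistency theory of \citet{schwartz1965} with square roots of integrated likelihood ratios, as in \citet{walker2004}. We include its proof.

\subsection{Contributions}
\begin{itemize}
\item We give a self-contained proof of the OTL regret formula. One inequality handles nearby parameters, one handles distant parameters, and a Gaussian integral finishes the argument. With a single domain, this is also a short proof of the Clarke--Barron expansion.
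\item The proof applies whenever $\log(m\vee n)=o(m\wedge n)$, which includes $m=cn^p$ for all $c,p>0$. It requires no compactness, third derivatives or exponential moments.
\item We identify the conventions on which the original statement relies, and give the exact correction when the information identity fails.
\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the entire proof. The appendix examines the hypotheses and is not used in that proof.

\section{Problem Formulation}\label{sec:problem}
We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $a\vee b$ for the maximum and $a\wedge b$ for the minimum. Logarithms are natural, and an empty determinant equals $1$. The symbol $\E$ denotes expectation under the true parameters, and $\E_\theta$ denotes expectation under $P_\theta$.

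\begin{assumption}[Parametric Distributions]\label{asp:model}
Let $\Lambda\subseteq\R^d$ be closed. The functions $P_\theta(z)$, $\theta\in\Lambda$, are jointly measurable probability densities with respect to a $\sigma$-finite measure on a separable metric space. The data $D_s^m$ and $D_t^n$ are independent i.i.d.\ samples of sizes $n_s=m$ and $n_t=n$ from $P_{\theta_s^*}$ and $P_{\theta_t^*}$, where $\theta_s^*$ and $\theta_t^*$ lie in the interior of $\Lambda$.
\end{assumption}

\subsubsection*{Common Parameters}
The domains share their first $j$ coordinates, where $0\le j\le d$:
\[
\theta_s=(\theta_c,\theta_{sr}),\qquad \theta_t=(\theta_c,\theta_{tr}),\qquad \xi=(\theta_c,\theta_{sr},\theta_{tr})\in\R^{2d-j}.
\]
For $a\in\{s,t\}$, let $\Pi_a$ be the coordinate projection with $\theta_a=\Pi_a\xi$. The prior is a probability density $\omega(\xi)=\omega(\theta_s)\,\omega(\theta_t|\theta_s)$ that vanishes unless $\theta_s,\theta_t\in\Lambda$. The conditional factor is a density in $\theta_{tr}$, and equals $1$ if $j=d$.

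\subsubsection*{Online Transfer Learning}
The mixture strategy predicts each target sample by its conditional density, given all data seen so far, under
\[
Q(D_s^m,D_t^n)=\int P_{\theta_s}(D_s^m)P_{\theta_t}(D_t^n)\,\omega(\xi)\,d\xi .
\]
Define the integrated likelihood ratios
\[
M_s=\frac{Q(D_s^m)}{P_{\theta_s^*}(D_s^m)},\qquad
M_{st}=\frac{Q(D_s^m,D_t^n)}{P_{\theta_s^*}(D_s^m)P_{\theta_t^*}(D_t^n)} .
\]
The logarithmic losses telescope, so the expected regret relative to the true target distribution is
\begin{equation}\label{eq:regret}
\mathcal R_O=\E\log\frac{P_{\theta_t^*}(D_t^n)}{Q(D_t^n|D_s^m)}=\E\log\frac{M_s}{M_{st}} .
\end{equation}
\citet{wu2021} call this quantity the conditional mutual information evaluated at the true parameters.

\section{Main Results}\label{sec:main}
We first state the regret formula, and then the estimates from which it follows.

\subsection{Asymptotic Regret}
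The following conditions are contained in Assumption~3 of \citet{wu2021}.

\begin{assumption}[Regularity]\label{asp:reg}
For each $\theta^*\in\{\theta_s^*,\theta_t^*\}$ and $Z\sim P_{\theta^*}$:
\begin{itemize}
\item[(a)] On some fixed ball $\{|\theta-\theta^*|\le\delta_0\}\subseteq\Lambda$, the function $\log P_\theta(Z)$ is almost surely twice differentiable, with Hessian continuous at $\theta^*$, and
\[
\E|\nabla\log P_{\theta^*}(Z)|<\infty,\qquad
\E\sup_{|\theta-\theta^*|\le\delta_0}|\nabla^2\log P_\theta(Z)|^2<\infty .
\]
\item[(b)] The divergence $D_{\mathrm{KL}}(P_{\theta^*}\|P_\theta)$ is twice continuously differentiable at $\theta^*$, with positive definite Hessian.
\item[(c)] If $P_{\theta_i}\to P_{\theta^*}$ weakly, then $\theta_i\to\theta^*$.
\end{itemize}
\end{assumption}

\begin{definition}[Proper Prior]\label{def:proper}
The prior is proper if $\omega(\theta_s)$ and $\omega(\theta_t|\theta_s)$ are positive and continuous at the true parameters.
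\end{definition}

In either domain, put
\[
g=\nabla\log P_{\theta^*},\qquad H=-\nabla^2\log P_{\theta^*},\qquad J=\E H(Z),\qquad V=\E\,g(Z)g(Z)^\top ,
\]
with a subscript $s$ or $t$ when needed. The matrices $J$ and $V$ are the two usual forms of the Fisher information, and $V=J$ is the \emph{information identity}. We split $J_a$ into common and remaining coordinates, and define
\[
J_a=\begin{pmatrix}J_a^{cc}&J_a^{cr}\\ J_a^{rc}&J_a^{rr}\end{pmatrix},\qquad
\Delta_a=J_a^{cc}-J_a^{cr}(J_a^{rr})^{-1}J_a^{rc}.
\]
The information matrices of the pooled data are
\begin{equation}\label{eq:pooled}
\bJ=\sum_a n_a\Pi_a^\top J_a\Pi_a,\qquad \bV=\sum_a n_a\Pi_a^\top V_a\Pi_a .
\end{equation}

\begin{theorem}[Expected Regret for OTL]\label{thm:main}
Let Assumptions~\ref{asp:model} and~\ref{asp:reg} hold, and let the prior be proper. If $m,n\to\infty$ with $\log(m\vee n)=o(m\wedge n)$, then
\begin{equation}\label{eq:main}
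\begin{split}
\mathcal R_O={}&\frac12\log\det\Big(\mathbf I_j+\frac nm\Delta_t\Delta_s^{-1}\Big)+\frac12\log\det(nJ_t^{rr})\\
&+\frac{d-j}{2}\log\frac1{2\pi e}+\log\frac1{\omega(\theta_t^*|\theta_s^*)}+\kappa+o(1),
\end{split}
\end{equation}
where $\kappa=\frac12\big[d-j+\tr(J_s^{-1}V_s)-\tr(\bJ^{-1}\bV)\big]$. If the information identity holds in both domains, then $\kappa=0$.
\end{theorem}

With $m=cn^p$ and $\kappa=0$, this is Theorem~10 of \citet{wu2021}, where $J_t^{rr}$ is written $I_t(\theta_{tr}^*)$.

\begin{remark}\label{rem:conventions}
The original statement leaves three points implicit. First, $m$ tends to infinity, so $p>0$; its proof says so. Second, the conditional prior is continuous at the true parameters, as the quoted result of \citet{clarke1990} requires. Positivity alone would allow $\omega(\theta_t^*|\theta_s^*)$ to be changed without changing $\mathcal R_O$. Third, $J$ is treated as the Fisher information, that is, $V=J$. Theorem~\ref{thm:main} does not assume this identity. Appendix~\ref{app:identity} shows that the regularity conditions do not imply it, and that $\kappa$ cannot be dropped in general.
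\end{remark}

\begin{remark}\label{rem:sizes}
The scalar case in \citet[Theorem~9]{wu2021} and the formula in \citet{wu2021isit} are stated with no relation between $m$ and $n$. Appendix~\ref{app:sizes} shows that \eqref{eq:main} holds for arbitrary $m,n\to\infty$ if the marginal prior of $\theta_t$ is also positive and continuous at $\theta_t^*$, and that it can fail otherwise.
\end{remark}

\subsection{Laplace Approximation in Mean}
The two lemmas concern one domain satisfying Assumptions~\ref{asp:model} and~\ref{asp:reg}. For a sample $Z_1,\dots,Z_n$ from $P_{\theta^*}$, let
\[
L(\theta)=\sum_{i=1}^n\log\frac{P_\theta(Z_i)}{P_{\theta^*}(Z_i)},\qquad S=\sum_{i=1}^n g(Z_i).
\]

\begin{lemma}[Nearby Parameters]\label{lem:near}
We have $\E g=0$, $J\succ0$ and $V\preceq J$. Given $\varepsilon>0$, every sufficiently small $\delta>0$ has the following property. For each $n$ there is a random variable $X\ge0$ with $\E X\le\varepsilon$ such that, almost surely,
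\begin{equation}\label{eq:near}
\Big|L(\theta^*+h)-h^\top S+\frac n2h^\top Jh\Big|\le\frac{\varepsilon n}2h^\top Jh+X\qquad\text{for all }|h|\le\delta .
\end{equation}
\end{lemma}

\begin{lemma}[Distant Parameters]\label{lem:far}
For each $\delta>0$ there are $N,\beta>0$ such that, for all $n$ and all probability measures $\nu$ on $\Lambda$,
\[
\E\bigg[\Big(\int_{|\theta-\theta^*|>\delta}e^{L(\theta)}\,\nu(d\theta)\Big)^{1/2}\bigg]\le Ne^{-\beta n}.
\]
\end{lemma}

We treat $M_s$ and $M_{st}$ together. Consider either one domain or both, and let $a$ range over the domains considered. Let $\xi\in\R^k$ be their parameter, $\omega$ its prior and $M$ their integrated likelihood ratio. For one domain, this means that $\xi=\theta_a$, $\Pi_a$ is the identity and $\omega$ is the marginal prior. With $\bJ$ and $\bV$ as in \eqref{eq:pooled}, set
\[
U=\bJ^{-1/2}\sum_a\Pi_a^\top S_a,\qquad \gamma=\omega(\xi^*)\,(2\pi)^{k/2}(\det\bJ)^{-1/2}.
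\]

\begin{proposition}[Laplace Approximation in Mean]\label{prop:laplace}
Let Assumptions~\ref{asp:model} and~\ref{asp:reg} hold, and let $\omega$ be positive and continuous at $\xi^*$. The variables $|U|^2$ are uniformly integrable and satisfy $\E|U|^2=\tr(\bJ^{-1}\bV)\le k$. If $\min_a n_a\to\infty$ and $\log\max_a n_a=o(\min_a n_a)$, then
\[
\E\Big|\log\frac M\gamma-\frac12|U|^2\Big|\to0 .
\]
\end{proposition}

For one domain the growth condition is automatic, and taking expectations gives the Clarke--Barron expansion.

\section{Conclusion}\label{sec:conclusion}
We have derived the OTL regret formula from two one-sample inequalities. Since the quadratic bracket holds almost surely, brackets from different domains can be added and then integrated, so unequal sample sizes require almost no further work. We have not addressed the instantaneous excess risk studied by \citet{wu2021}. That quantity tends to zero, so its rate cannot be read off from an expansion with error $o(1)$. Finding an equally short argument at that finer scale is a natural next step.

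\section{Proofs}\label{sec:proofs}
Apart from calculus, basic integration theory and the central limit theorem, we use two textbook facts.
\begin{itemize}
\item[(F1)] The weak topology on the probability measures on a separable metric space is metrizable \citep[Section~II.6]{parthasarathy1967}.
\item[(F2)] If nonnegative integrable variables $W_n$ converge in distribution to $W$ and $\E W_n\to\E W<\infty$, then they are uniformly integrable \citep[Theorem~3.6]{billingsley1999}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:near}}
\begin{proof}
Put $\ell_h=\log(P_{\theta^*+h}/P_{\theta^*})$ and, for $\delta\le\delta_0$,
\[
\rho_\delta=\sup_{0<|h|\le\delta}|h|^{-2}\,\big|\ell_h-h^\top g+\tfrac12h^\top Hh\big| .
\]
By Taylor's theorem, $\rho_\delta\to0$ almost surely as $\delta\to0$, and $\rho_\delta$ is at most the square-integrable variable $\sup_{|\theta-\theta^*|\le\delta_0}|\nabla^2\log P_\theta|$. Hence $\E\rho_\delta\to0$, and
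\[
0\le D_{\mathrm{KL}}(P_{\theta^*}\|P_{\theta^*+h})=-\E\ell_h=-h^\top\E g+\tfrac12h^\top Jh+o(|h|^2).
\]
This forces $\E g=0$, and Assumption~\ref{asp:reg}(b) gives $J\succ0$. Since $\E e^{\ell_h}\le1$, the nonnegative variable $e^{\ell_h}-1-\ell_h$ has mean at most $-\E\ell_h$. Take $h=\tau v$, divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma gives $\E(v^\top g)^2\le v^\top Jv$, that is, $V\preceq J$.

Now let
\[
Y=\Big|\sum_i\big(\rho_\delta(Z_i)-\E\rho_\delta\big)\Big|+\Big|\sum_i\big(H(Z_i)-J\big)\Big| .
\]
Both sums have independent centred terms, so $\E Y^2\le Cn$ with $C$ independent of $n$ and $\delta$. Using $Y\le\delta n+Y^2/(\delta n)$ and $|h|\le\delta$, we bound the left side of \eqref{eq:near} by
\[
|h|^2\big(n\,\E\rho_\delta+Y\big)\le(\E\rho_\delta+\delta)\,n|h|^2+\frac{\delta Y^2}{n}.
\]
Set $X=\delta Y^2/n$, so that $\E X\le C\delta$. The claim holds as soon as $C\delta\le\varepsilon$ and $\E\rho_\delta+\delta\le\varepsilon\lambda_{\min}(J)/2$.
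\end{proof}

\subsection{Proof of Lemma~\ref{lem:far}}
\begin{proof}
By Assumption~\ref{asp:reg}(c) and (F1), some basic weak neighbourhood of $P_{\theta^*}$ contains no $P_\theta$ with $|\theta-\theta^*|>\delta$. It is defined by finitely many bounded continuous functions. Centre them, rescale them and adjoin their negatives. We obtain $f_1,\dots,f_N$ with $|f_l|\le1$ and $\E f_l=0$, and a number $\tau\in(0,\frac14]$, such that the sets $\Lambda_l=\{\theta\in\Lambda:\E_\theta f_l\ge4\tau\}$ cover $\{\theta\in\Lambda:|\theta-\theta^*|>\delta\}$.

Fix $l$ and let $F=\tau\sum_if_l(Z_i)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^F\le e^{n\tau^2},\qquad \E e^{L(\theta)-F}\le\E_\theta e^{-F}\le e^{-3n\tau^2}\quad(\theta\in\Lambda_l).
\]
The Cauchy--Schwarz inequality gives
\[
\E\bigg[\Big(\int_{\Lambda_l}e^{L}\,d\nu\Big)^{1/2}\bigg]\le\big(\E e^F\big)^{1/2}\Big(\int_{\Lambda_l}\E e^{L-F}\,d\nu\Big)^{1/2}\le e^{-n\tau^2}.
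\]
The square root is subadditive, so summing over $l$ proves the lemma with $\beta=\tau^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:laplace}}
\begin{proof}
Every coordinate of $\xi$ belongs to some domain, so $\lambda_{\min}(\bJ)\ge\min_a n_a\lambda_{\min}(J_a)$. By independence and Lemma~\ref{lem:near}, $\E|U|^2=\tr(\bJ^{-1}\bV)\le k$. The Cauchy--Schwarz inequality gives
\[
|U|^2=\sup_{h\ne0}\frac{\big(\sum_a(\Pi_ah)^\top S_a\big)^2}{\sum_an_a(\Pi_ah)^\top J_a(\Pi_ah)}\le\sum_aS_a^\top(n_aJ_a)^{-1}S_a .
\]
Each term on the right has constant mean and, by the central limit theorem, converges in distribution to a variable with that same mean. By (F2), the variables $|U|^2$ are uniformly integrable.

Fix $\varepsilon\in(0,\frac12)$ and let $B=\{h:|\Pi_ah|\le\delta\text{ for all }a\}$. Choose $\delta$ so small that Lemma~\ref{lem:near} applies in each domain and $|\log\omega(\xi^*+h)-\log\omega(\xi^*)|\le\varepsilon$ on $B$. Let $M_B$ be the contribution of $\xi^*+B$ to
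\[
M=\int\exp\Big(\sum_aL_a(\Pi_a\xi)\Big)\,\omega(\xi)\,d\xi .
\]
Add the brackets \eqref{eq:near} and substitute $u=\bJ^{1/2}h$. With $X=\varepsilon+\sum_aX_a$, we have $\E X\le3\varepsilon$ and
\begin{equation}\label{eq:sandwich}
e^{-X}G_+\le\frac{M_B}\gamma\le e^{X}G_-,\qquad
G_\pm=(2\pi)^{-k/2}\int_{\bJ^{1/2}B}e^{u^\top U-(1\pm\varepsilon)|u|^2/2}\,du .
\end{equation}

\emph{Upper bound.} Extending the integral to $\R^k$ shows that $M_B/\gamma$ is at most
\[
x=e^X(1-\varepsilon)^{-k/2}\exp\frac{|U|^2}{2(1-\varepsilon)} .
\]
As $x\ge1$, we have $\log(x+y)\le\log x+\log(1+y)$ for $y\ge0$. Therefore
\begin{equation}\label{eq:upper}
\log\frac M\gamma-\frac12|U|^2\le X+\varepsilon|U|^2+k\varepsilon+\sum_a\log\Big(1+\frac{M^{(a)}}\gamma\Big),
\end{equation}
where $M^{(a)}$ is the contribution of $\{|\theta_a-\theta_a^*|>\delta\}$ to $M$. The likelihood ratio of the other sample, if there is one, has mean at most $1$. Jensen's inequality conditional on sample $a$, followed by Lemma~\ref{lem:far} with $\nu$ the marginal prior of $\theta_a$, thus gives $\E\sqrt{M^{(a)}}\le Ne^{-\beta n_a}$. Since $\log(1+y)\le\sqrt y$ and $1/\gamma=O(\max_a n_a^{k/2})$, the growth condition yields
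\begin{equation}\label{eq:tail}
\E\log\Big(1+\frac{M^{(a)}}\gamma\Big)\to0 .
\end{equation}

\emph{Lower bound.} Let $r=\frac12\delta\sqrt{\lambda_{\min}(\bJ)}$, which tends to infinity, and let $v=U\one\{|U|\le r\}$. The set $\bJ^{1/2}B$ contains $v\pm w$ whenever $|w|\le r$. Since $v^\top U=|v|^2$, the exponents in $G_+$ at these two points have average $\frac{1-\varepsilon}2|v|^2-\frac{1+\varepsilon}2|w|^2$. By convexity of the exponential,
\[
G_+\ge q\,e^{(1-\varepsilon)|v|^2/2},\qquad q=(2\pi)^{-k/2}\int_{|w|\le r}e^{-(1+\varepsilon)|w|^2/2}\,dw .
\]
The number $q\le1$ is deterministic and tends to $(1+\varepsilon)^{-k/2}$. From $M\ge M_B$ and \eqref{eq:sandwich},
\begin{equation}\label{eq:lower}
\frac12|U|^2-\log\frac M\gamma\le X+\varepsilon|U|^2+\log\frac1q+|U|^2\one\{|U|>r\}.
\end{equation}
The mean of the last term tends to zero by uniform integrability.

The right sides of \eqref{eq:upper} and \eqref{eq:lower} are nonnegative, and each has mean at most $(3+2k)\varepsilon+o(1)$. Letting $\varepsilon\to0$ finishes the proof.
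\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Apply Proposition~\ref{prop:laplace} to $M_s$, with $k=d$, and to $M_{st}$, with $k=2d-j$. By \eqref{eq:regret},
\[
\mathcal R_O=\frac12\log\frac{\det\bJ}{\det(mJ_s)}+\frac{d-j}2\log\frac1{2\pi}+\log\frac{\omega(\theta_s^*)}{\omega(\xi^*)}+\frac{\tr(J_s^{-1}V_s)-\tr(\bJ^{-1}\bV)}2+o(1).
\]
The trace term equals $\kappa-(d-j)/2$, and the ratio of priors equals $1/\omega(\theta_t^*|\theta_s^*)$. The block of $\bJ$ indexed by $(\theta_{sr},\theta_{tr})$ is $\operatorname{diag}(mJ_s^{rr},nJ_t^{rr})$, with Schur complement $m\Delta_s+n\Delta_t$. Hence, as in \citet{wu2021},
\begin{equation}\label{eq:det}
\frac{\det\bJ}{\det(mJ_s)}=\frac{\det(mJ_s^{rr})\det(nJ_t^{rr})\det(m\Delta_s+n\Delta_t)}{\det(mJ_s^{rr})\det(m\Delta_s)}
=\det(nJ_t^{rr})\det\Big(\mathbf I_j+\frac nm\Delta_t\Delta_s^{-1}\Big).
\end{equation}
This proves \eqref{eq:main}. Under the information identity the two traces are $d$ and $2d-j$, so $\kappa=0$.
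\end{proof}

\appendix
\section{Appendix}

\subsection{An Example for Remark~\ref{rem:conventions}}\label{app:identity}
Let $\phi$ be the standard normal density and $\Lambda=[-\frac12,\frac12]$. Put $P_0=\phi$ and, for $\theta\ne0$,
\[
P_\theta(z)=(1-\theta^2)\phi(z-\theta)+\theta^2\phi(z-1/\theta)=(1-\theta^2)\phi(z-\theta)(1+e^b),
\]
where
\[
b=\log\frac{\theta^2}{1-\theta^2}+z(\theta^{-1}-\theta)-\frac{\theta^{-2}-\theta^2}2 .
\]
For fixed $z$, the function $e^b$ and all its $\theta$-derivatives tend to zero as $\theta\to0$. So $\log P_\theta(z)$ is smooth in $\theta$, and at $\theta^*=0$ we have $g(z)=z$ and $H(z)=3$. Thus $V=1$ and $J=3$.

The first two $\theta$-derivatives of $\log(1+e^b)$ are bounded by $1\wedge e^b$ times a polynomial in $|z|$ and $1/|\theta|$. Either $1/|\theta|\le4|z|$ or $b\le-1/(4\theta^2)$. In both cases, the first two derivatives of $\log P_\theta(z)$ are bounded by a polynomial in $|z|$, uniformly in $\theta$. This envelope has all moments under every $P_\theta$, which gives Assumption~\ref{asp:reg}(a) and, by dominated convergence, (b). The map $\theta\mapsto P_\theta$ is weakly continuous on the compact set $\Lambda$, and $P_\theta\ne P_0$ for $\theta\ne0$ because its mean is $2\theta-\theta^3$. This gives (c). The same facts verify all of Assumption~3 of \citet{wu2021}.

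Take $j=0$, $\theta_s^*=\theta_t^*=0$ and the uniform prior on $\Lambda^2$. Then Theorem~\ref{thm:main} holds with $\kappa=\frac12(1+\frac13-\frac23)=\frac13$.

\subsection{Proof of the Claims in Remark~\ref{rem:sizes}}\label{app:sizes}
\begin{proof}
Suppose that both marginal priors are positive and continuous at the true values, and let $m,n\to\infty$ arbitrarily. The growth condition was used only for \eqref{eq:tail}, and by symmetry it suffices to prove \eqref{eq:tail} for $a=t$. Let $\gamma_s$ and $U_s$ refer to the source alone, and write
\[
\frac{M^{(t)}}\gamma=\frac{M_s}{\gamma_s}\,W,\qquad W=\frac{\gamma_s}\gamma\cdot\frac{M^{(t)}}{M_s}.
\]
Given $D_s^m$, the ratio $M^{(t)}/M_s$ is the integral in Lemma~\ref{lem:far}, with $\nu$ the posterior law of $\theta_t$ given $D_s^m$. By \eqref{eq:det}, $\gamma_s/\gamma=O(n^{d/2})$ uniformly in $m$. Hence $\E\sqrt W\to0$. With $T=|U_s|^2/2$ and any $K>0$,
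\[
\log\Big(1+\frac{M^{(t)}}\gamma\Big)\le\Big|\log\frac{M_s}{\gamma_s}-T\Big|+T\one\{T>K\}+e^{K/2}\sqrt W .
\]
Take expectations, and let first $m,n\to\infty$ and then $K\to\infty$. Proposition~\ref{prop:laplace} for the source alone gives \eqref{eq:tail}.

For the failure, let $P_\theta=\mathcal N(\theta,1)$, $\Lambda=\R$, $j=0$ and $(\theta_s^*,\theta_t^*)=(1,0)$. Let $\psi$ be a continuous density supported on $[2,3]$, and take the proper prior
\[
\omega(\theta_s,\theta_t)=\tfrac12\phi(\theta_s)\phi(\theta_t)+\tfrac18\psi(\theta_s)\,|\theta_t|^{-1/2}\,\one\{0<|\theta_t|\le1\}.
\]
The rectangle $[2,3]\times[-n^{-1/2},n^{-1/2}]$ has prior mass at least $\frac12n^{-1/4}$, and $\E(L_s+L_t)\ge-2m-\frac12$ on it. Jensen's inequality on this rectangle gives $-\E\log M_{st}\le\frac14\log n+2m+2$. Since $\E\log M_s\le0$, the same bound holds for $\mathcal R_O$. If $m=o(\log n)$, this is incompatible with the leading term $\frac12\log n$ of \eqref{eq:main}.
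\end{proof}

\end{document}
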